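# Exact PLD and GDP Accounting for Private Selection under Adaptive Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded-range (BR) mechanisms, such as the Exponential mechanism, usually run inside a longer pipeline. Ganev et al. (2026) found the optimal privacy profile and Gaussian DP (GDP) parameter of a single BR mechanism, but both bounds lose precision when another mechanism follows. We replace them with exact results. A $\nu$-BR mechanism followed by a $\mu$-GDP mechanism has optimal GDP parameter
$$\Gamma_\nu(\mu)=-2\Phi^{-1}\!\left(\frac{1-\delta_\mu(\nu/2)}{e^{\nu/2}+1}\right),$$
where $\delta_\mu$ is the Gaussian privacy profile. For an arbitrary continuation, we show that the exact profile comes from threshold tests that give the BR privacy loss half of its usual weight. The two earlier theorems are the case of an empty continuation. Our results yield an optimal GDP budget update for fully adaptive composition, and a linear-time BR step for privacy loss distribution (PLD) accountants. For the AIM synthesizer with small steps, they reduce the slack in the squared GDP budget from 5.7% to below 0.2%.

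## 1 Introduction

Many differentially private (DP) algorithms alternate between selecting a query and measuring it. For example, the AIM synthesizer (McKenna et al., 2022) picks a marginal with the Exponential mechanism and releases it with the Gaussian mechanism. The first step is naturally described by bounded range (Durfee and Rogers, 2019), and the second by GDP (Dong et al., 2022). The Gaussian mechanism was left as future work in the study of optimal BR composition by Cesar and Rogers (2021).

Ganev et al. (2026, Theorems 3.1 and 3.2) connected the two notions by converting $\nu$-BR to a PLD and to GDP. Chen et al. (2026) also obtained the GDP conversion and showed that it is sharp. These conversions are optimal for one mechanism, but the BR class has no single worst member. Converting first and composing afterwards therefore loses precision, a loss that Ganev et al. accept in exchange for compatibility with other mechanisms.

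In this work, we account for a selection jointly with what follows it. Our contributions are:

1. **An exact PLD analysis** (Theorem 3.1). We give the worst-case profile of a BR mechanism followed by an arbitrary mechanism. We also determine exactly when convolving with the earlier PLD is tight. Before a Gaussian mechanism, it is loose at every $\varepsilon$.
2. **An exact GDP analysis** (Theorem 3.2). Our main result is the formula for $\Gamma_\nu(\mu)$, valid for all $\nu$ and $\mu$. We also find the optimal parameter when GDP mechanisms run on both sides of the selection.
3. **Accounting for whole pipelines** (Section 4). We obtain a PLD accountant with certified error, and a privacy filter that is optimal among those that maintain a remaining GDP budget.

*Table 1. Increase in $\mu^2$ charged for one selection before a $\mu$-GDP continuation, for fixed $\mu>0$.*

| Analysis | Charge | Leading term as $\nu\to0$ |
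|---|---|---|
| GDP conversion (Ganev et al.; Chen et al.) | $\Gamma_\nu(0)^2$ | $\pi\nu^2/8$ |
| Residue filter (Regehr et al., 2026) with the PLD of Ganev et al. | at least $8\log\frac{\sinh(\nu/2)}{\nu/2}$ | at least $\nu^2/3$ |
| **Theorem 3.2 (optimal)** | $\Gamma_\nu(\mu)^2-\mu^2$ | $\nu^2/4$ |

## 2 Problem Statement

### 2.1 Motivation and Objective

*Adaptive composition.* Here each mechanism may depend on earlier outputs, but the privacy parameters are fixed in advance. Dong et al. (2020) expressed the optimal bound for BR mechanisms as a recursion with one continuous maximization per step. Cesar and Rogers (2021) showed that the order of the steps matters once pure DP mechanisms are included.

*Fully adaptive composition.* Here the parameters also depend on earlier outputs, and a filter enforces a total budget (Rogers et al., 2016). Adding squared GDP parameters gives a valid filter (Smith and Thakurta, 2022; Koskela et al., 2023). The residue filter of Regehr et al. (2026) improves on this by retaining the largest Gaussian budget that fits alongside each query. They show that an $\varepsilon$-DP query then costs $8\log\cosh(\varepsilon/2)+o(1)$. A BR query is harder to handle, because it ranges over a continuum of incomparable, mostly asymmetric PLDs.

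**Our goal.** We seek explicit, non-asymptotic formulas for the worst case over this continuum, in a form usable in both settings.

### 2.2 Technical Background

We write $\Phi$ and $\varphi$ for the standard normal CDF and density. A pair of distributions $(P,Q)$ has *privacy loss* $X=\log(dP/dQ)\in[-\infty,\infty]$. Its *PLD* is the law of $X$ under $P$, and its *profile* is
$$\delta(\varepsilon)=\int(dP-e^\varepsilon dQ)_+=P(X>\varepsilon)-e^\varepsilon Q(X>\varepsilon),\qquad\delta(-\infty)=1.$$
As functions of $\gamma=e^\varepsilon$, profiles are exactly the convex nonincreasing functions that equal $1$ at $\gamma=0$ and are at least $(1-\gamma)_+$ (Zhu et al., 2022). A profile is *symmetric* if $(Q,P)$ has the same profile. In that case
$$1-\delta(-\varepsilon)=e^{-\varepsilon}(1-\delta(\varepsilon)).\tag{1}$$

We fix an ordered pair $S\simeq S'$ of neighbouring datasets. A mechanism $M$ is *dominated* by $\delta$ if the profile of $(M(S),M(S'))$ is at most $\delta$. Our upper bounds hold for each such pair. Our tight examples use two datasets, and satisfy their hypotheses in both orders whenever the given profiles are symmetric.

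A mechanism is $\mu$-GDP if it is dominated by
$$\delta_\mu(\varepsilon)=\Phi\!\left(\tfrac\mu2-\tfrac\varepsilon\mu\right)-e^\varepsilon\Phi\!\left(-\tfrac\mu2-\tfrac\varepsilon\mu\right)=\max_{\alpha\in[0,1]}\left\{\Phi(\Phi^{-1}(\alpha)+\mu)-e^\varepsilon\alpha\right\},\tag{2}$$
where $\delta_0(\varepsilon)=(1-e^\varepsilon)_+$. The corresponding PLD is $\mathcal N(\mu^2/2,\mu^2)$. Squared GDP parameters add under composition, and a $\mu$-GDP pair is a post-processing of the Gaussian pair (Dong et al., 2022).

Suppose $M_1$ has privacy loss $\ell(y)$ at output $y$, and the mechanism run after $y$ has profile $\delta^y$. By Fubini's theorem, their composition has profile
$$\varepsilon\mapsto\mathbb E_{y\sim M_1(S)}\,\delta^y(\varepsilon-\ell(y)).\tag{3}$$

Throughout, $\nu>0$ and $a=\nu/2$. A mechanism is $\nu$-BR if its privacy loss lies in $[s-a,s+a]$ for some $|s|\le a$. The extreme example outputs a bit that equals $1$ with probability
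$$p(s)=\frac{e^a-e^s}{2\sinh a}\ \text{ on }S,\qquad q(s)=\frac{e^{-s}-e^{-a}}{2\sinh a}\ \text{ on }S'.$$
These satisfy
$$p(s)=e^{s+a}q(s),\qquad1-p(s)=e^{s-a}(1-q(s)).\tag{4}$$
For $|s|<a$, this is a two-outcome Exponential mechanism with parameter $\nu$. For $s=0$, it is $a$-DP randomized response. The next lemma is the reduction of Dong et al. (2020).

**Lemma 2.1.** *The worst-case profile of a $\nu$-BR mechanism followed by a mechanism dominated by $\delta$ is*
$$\mathcal B_\nu\delta(\varepsilon)=\max_{|s|\le a}\big\{p(s)\,\delta(\varepsilon-s-a)+(1-p(s))\,\delta(\varepsilon-s+a)\big\}.\tag{5}$$

*Proof.* By (3), the profile is at most $\mathbb E[r\,\delta(\varepsilon-\log r)]$, where $r=e^{\ell(y)}$ and $y\sim M_1(S')$. The integrand equals $\int(r\,dP-e^\varepsilon dQ)_+$, so it is convex in $r$. Since $r$ has mean $1$ and lies in $[e^{s-a},e^{s+a}]$, the expectation is largest when $r$ takes only the endpoint values. The bit above, followed by the pair $(P,Q)$, attains this value. ∎

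## 3 Exact Building Blocks for Heterogeneous Accounting

**Exact PLD analysis.** Let the continuation be dominated by a pair $(P,Q)$ with profile $\delta$ and privacy loss $X$. Extend $P,Q$ to $\mathbb P,\mathbb Q$ by an independent variable $U\in[-a,a]$, with density $e^{u}/(2\sinh a)$ under $\mathbb P$ and $e^{-u}/(2\sinh a)$ under $\mathbb Q$.

The privacy loss of $U$ is $2U$, and its law under $\mathbb P$ is the BR PLD of Ganev et al. Their convolution therefore accounts for tests based on $X+2U$. We show that the right statistic is
$$C=X+U.$$

**Theorem 3.1.** *The test $\{C>c\}$ has false and true positive rates*
$$\alpha(c)=\mathbb Q(C>c)=\frac{\delta(c-a)-\delta(c+a)}{2e^c\sinh a},\qquad\theta(c)=\mathbb P(C>c)=\frac{e^a\delta(c-a)-e^{-a}\delta(c+a)}{2\sinh a}.\tag{6}$$

1. *For every $\varepsilon$, the worst-case profile is $\mathcal B_\nu\delta(\varepsilon)=\max_{c\in\mathbb R}\{\theta(c)-e^\varepsilon\alpha(c)\}$.*
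2. *Suppose $X$ is finite under $P$ and $Q$ and has a positive log-concave density under $Q$, as for a Gaussian mechanism. Then the two laws of $C$ have profile exactly $\mathcal B_\nu\delta$. Their trade-off curve is $\{(\alpha(c),1-\theta(c))\}$, and their PLD is the $\mathbb P$-law of $\lambda(C)$, where*
$$\lambda(c)=2c+\log\frac{Q(|X-c|\le a)}{P(|X-c|\le a)}.$$
3. *For any continuation, the convolution bound equals $\mathcal B_\nu\delta(\varepsilon)$ if and only if the PLD of $(P,Q)$ has at most one support point in $(\varepsilon-\nu,\varepsilon+\nu)$. Otherwise it is strictly larger.*

Taking $P=Q$ gives $C=U$ and recovers Theorem 3.1 of Ganev et al.

**Exact GDP analysis.** Recall that
$$\Gamma_\nu(\mu)=-2\Phi^{-1}\!\left(\frac{1-\delta_\mu(\nu/2)}{e^{\nu/2}+1}\right).$$

**Theorem 3.2.** *Let $\mu,\mu_0\ge0$.*

1. *Every adaptive composition of a $\nu$-BR mechanism followed by a $\mu$-GDP mechanism is $\Gamma_\nu(\mu)$-GDP. No smaller parameter is valid for $\frac\nu2$-DP randomized response followed by the $\mu$-GDP Gaussian mechanism.*
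2. *If a $\mu_0$-GDP mechanism runs before these two, the optimal GDP parameter is*
$$\mu^\star=2\Phi^{-1}\!\left(\frac{1+\eta}{2}\right),\qquad\eta=\mathbb E\,\mathcal B_\nu\delta_\mu(-\omega),\qquad\omega\sim\mathcal N(\mu_0^2/2,\mu_0^2).$$

Taking $\mu=0$ in part 1 recovers Theorem 3.2 of Ganev et al.

By part 1, a $\nu$-BR query costs exactly as much as a $\frac\nu2$-DP query before any GDP continuation. This equivalence is false for profiles: a BR mechanism can have $\delta(\nu/2)>0$. In part 2, $\eta$ is the worst-case attack advantage of the pipeline, so calibrating to advantage through GDP loses nothing.

**The cost of a selection.** Put $h_\nu=8\log\cosh(\nu/4)$. This is the pure DP constant of Regehr et al. at $\varepsilon=\nu/2$.

**Proposition 3.3.** *The map $\Gamma_\nu$ is continuous and strictly increasing. The cost $\Gamma_\nu(\mu)^2-\mu^2$ is strictly decreasing in $\mu$. For $\mu>0$,*
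$$h_\nu\ \le\ \Gamma_\nu(\mu)^2-\mu^2\ \le\ h_\nu+\frac{\nu^2-4h_\nu}{\mu^2},\qquad\text{where }\ 0\le\nu^2-4h_\nu\le\frac{\nu^4}{96}.\tag{7}$$

Thus Theorem 3.2 is strictly better than converting and then composing, for all $\nu,\mu>0$. For $\mu\ge2$, the cost is at most $\nu^2/4$, however large $\nu$ is. We prove the three statements in Appendix A.

## 4 Applications

We now apply these results to pipelines with many selections. The proofs are in Appendix B.

**Pipelines with fixed parameters.** Consider $k$ adaptive stages, where stage $i$ is either $\nu_i$-BR or dominated by the PLD of a variable $\omega_i$. Start from $\delta^{(k+1)}=\delta_0$ and work backwards, setting respectively
$$\delta^{(i)}=\mathcal B_{\nu_i}\delta^{(i+1)}\qquad\text{or}\qquad\delta^{(i)}(\varepsilon)=\mathbb E\,\delta^{(i+1)}(\varepsilon-\omega_i).\tag{8}$$
This is the Bellman recursion of Dong et al. (2020) and Regehr et al. (2026). Theorem 3.1 makes its BR step inexpensive.

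**Corollary 4.1.** *The worst-case profile of the pipeline is $\delta^{(1)}$. Moreover, let a PLD with profile $\delta$ have its finite support within $N$ consecutive points of a grid $\Delta\mathbb Z$. In $O(N+\nu/\Delta)$ arithmetic operations, one can compute a PLD on that grid whose profile satisfies*
$$\mathcal B_\nu\delta(\varepsilon)\le\hat\delta(\varepsilon)\le\mathcal B_\nu\delta(\varepsilon-3\Delta)\qquad\text{for all }\varepsilon.$$

Both operations in (8) are monotone and commute with shifts. Each BR stage therefore adds at most $3\Delta$ to the reported $\varepsilon$, relative to the optimum.

**Fully adaptive composition.** Our filter stores a remaining budget $\bar\mu$.

- It accepts a $\mu$-GDP query if $\mu\le\bar\mu$, and sets $\bar\mu\leftarrow\sqrt{\bar\mu^2-\mu^2}$.
- It accepts a $\nu$-BR query if $\Gamma_\nu(0)\le\bar\mu$, and sets $\bar\mu\leftarrow\Gamma_\nu^{-1}(\bar\mu)$.

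Call a filter a *GDP budget rule* if it updates a number $\bar\mu$ from the declared type and parameter of each query, guarantees $\bar\mu$-GDP for everything that follows state $\bar\mu$, and accepts a $\bar\mu$-GDP query in that state. The additive GDP filter and the residue filter, run with any conversion of BR queries, are examples.

**Corollary 4.2.** *Started from $\bar\mu$, our filter is $\bar\mu$-GDP. It accepts every query sequence that any GDP budget rule accepts from the same budget.*

We also obtain GDP guarantees for existing algorithms that keep the usual zero-concentrated DP (zCDP) budget, with no change to those algorithms.

**Corollary 4.3.** *Suppose a fully adaptive composition of $\mu_j$-GDP and $\nu_i$-BR mechanisms always satisfies $\sum_j\mu_j^2/2+\sum_i\nu_i^2/8\le\rho$. Then it is $\mu$-GDP in each of the following cases.*

1. *With no further assumption, $\mu^2=2\rho+4$.*
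2. *If all $\nu_i\le\bar\nu$, then $\mu^2=2\rho+b\big(4+\log(1+\min\{2\rho,4\}/b)\big)$, where $b=\bar\nu^2/24$.*
3. *Suppose each selection is followed by a GDP measurement, both parameters are chosen before the selection, and the measurement takes at least a fraction $w>0$ of the pair's zCDP cost. Then*
$$\mu^2=2\rho\left(1+\frac{(1-w)^2}{6w}\right).$$

AIM satisfies part 3 with its default $w=0.9$. It is therefore $\sqrt{2\rho(1+1/540)}$-GDP.

## 5 Numerical Evaluation

Table 2 evaluates the formulas; we ran no synthesis experiments. Its lower bounds come from Theorem 3.2 in the first row, and from (12) in the other two.

*Table 2. Certified values of $\mu^2$.*

| Workload | GDP analysis of Ganev et al. | This work | Lower bound |
|---|---|---|---|
| One selection with $\nu=2$, then a $1$-GDP measurement | 2.518 | 2.092 | 2.092 |
| 100 selections with $\nu=0.2$, no measurements | 1.570 | 1.018 | 0.999 |
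| AIM-type rounds with $w=0.9$, $\rho=1/2$, step size tending to $0$ | 1.057 | 1.002 | 1.000 |

The second row shows that GDP accounting can be nearly tight even when no budget goes to Gaussian mechanisms.

## 6 Conclusions

We determined the exact profile of a BR mechanism followed by any continuation, and its exact GDP parameter when it runs among GDP mechanisms. These results remove the conversion loss from the BR analyses of Ganev et al., while remaining compatible with PLD accountants and GDP filters.

**Limitations.** With several selections and fixed parameters, the exact guarantee comes from (8), and we give no closed form for it. Our filter is optimal among GDP budget rules, but a filter with a richer state could accept more queries.

## Appendix A. Proofs for Bounded Range Mechanisms under Composition

### A.1 BR followed by an arbitrary mechanism

*Proof of Theorem 3.1.* We proceed in four steps.

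**Threshold tests are chords of the profile.** Put $G_c(\gamma)=\theta(c)-\gamma\alpha(c)$. Direct integration gives $\mathbb P(U>s)=p(s)$ and $\mathbb Q(U>s)=q(s)$. Condition on $X=x$ with $|x-c|\le a$, and apply (4) with $s=c-x$. This yields
$$\mathbb P(|X-c|\le a,\ C>c)=e^{c+a}\,\mathbb Q(|X-c|\le a,\ C>c),$$
$$\mathbb P(|X-c|\le a,\ C\le c)=e^{c-a}\,\mathbb Q(|X-c|\le a,\ C\le c).$$
Also, $X>c+a$ forces $C>c$, and $X<c-a$ forces $C<c$. Hence
$$G_c(e^{c+a})=\delta(c+a),\qquad G_c(e^{c-a})=\delta(c-a).$$
Solving these two equations gives (6). They also show that $G_c$ is the line through the two corresponding points of the convex curve $\gamma\mapsto\delta(\log\gamma)$.

**The worst-case profile.** Let $c=\varepsilon-s$ with $|s|\le a$. By (4), $p(s)e^{c-a}+(1-p(s))e^{c+a}=e^\varepsilon$. Since $G_c$ is affine, $G_c(e^\varepsilon)$ equals the expression maximized in (5). If instead $|c-\varepsilon|>a$, convexity gives $G_c(e^\varepsilon)\le\delta(\varepsilon)$, which is the value of that expression at $s=a$. This proves part 1.

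**The PLD.** The densities of $C$ under $\mathbb P$ and $\mathbb Q$ are
$$\frac{e^c\,Q(|X-c|\le a)}{2\sinh a}\qquad\text{and}\qquad\frac{e^{-c}\,P(|X-c|\le a)}{2\sinh a}.$$
Their log-ratio is $\lambda(c)=c-\log\mathbb E_Q[e^{X-c}\mid|X-c|\le a]$.

Let $g$ be the $Q$-density of $X$. The conditional density of $v=X-c$ is proportional to $g(c+v)$ on $[-a,a]$. For $c'>c$, log-concavity makes $g(c'+v)/g(c+v)$ nonincreasing in $v$. So the conditional expectation is nonincreasing in $c$, and $\lambda$ is increasing. By the Neyman–Pearson lemma, threshold tests are optimal for the two laws of $C$. Part 2 now follows from part 1.

**Comparison with convolution.** The convolution bound is $\max_E\{\mathbb P(E)-e^\varepsilon\mathbb Q(E)\}$. Since $X+2U$ has no finite atoms, the maximizer $E=\{X+2U>\varepsilon\}$ is unique up to null sets. By part 1, the bound is tight exactly when this event agrees almost everywhere with some $\{X+U>c\}$.

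Given $X=x$ with $|x-\varepsilon|<\nu$, the threshold $(\varepsilon-x)/2$ for $U$ lies inside $(-a,a)$. It must then equal $c-x$, which forces $x=2c-\varepsilon$. This proves necessity.

Conversely, let $x_0$ be the only support point in the interval, or $x_0=\varepsilon$ if there is none. Take $c=(\varepsilon+x_0)/2$. The two events agree at $x_0$. Since $|c-\varepsilon|<a$, both hold almost surely for $x\ge\varepsilon+\nu$, and both fail for $x\le\varepsilon-\nu$. ∎

### A.2 BR followed by GDP

Fix $\mu>0$. Let $Y=\mu^2+\mu Z+U$, where $Z$ is standard normal and $U$ is independent with its $\mathbb P$-law. Write $e^{-V}$ for the density of $Y$, and put
$$T(y)=\Phi^{-1}(\Pr[Y\le y]).$$
Both functions are smooth, and $T'>0$. We will reduce Theorem 3.2 to an inequality for $T'$.

First, we show that $V$ satisfies, up to a linear term, the condition of Ellis et al. (1976).

**Lemma A.1.** *We have $V'(y)+V'(-y)=-2$. The function $V''$ is even, and nondecreasing on $[0,\infty)$.*

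*Proof.* The density of $Y$ is proportional to $e^yw(y)$, where $w(y)=\int_{-a}^ae^{-(y-u)^2/(2\mu^2)}du$ is even. This gives both symmetry claims.

Let $g$ be the density proportional to $e^{-(u-y)^2/(2\mu^2)}$ on $[-a,a]$. Differentiating $\log w$ three times shows that $-\mu^6V'''(y)$ is the third central moment of $g$. It remains to show that this moment is nonpositive for $y>0$.

The mean $\bar u$ of $g$ lies in $(0,a)$. Put $r_0=a-\bar u$ and $d(r)=g(\bar u+r)-g(\bar u-r)$, so that $\int_0^\infty r\,d(r)\,dr=0$. For $r>r_0$ we have $d(r)\le0$, strictly on $(r_0,a+\bar u)$. On $(0,r_0)$, the sign of $d$ is that of $y-\bar u$, which must be positive because the integral vanishes. Thus
$$\int_0^\infty r^3d(r)\,dr=\int_0^\infty r(r^2-r_0^2)\,d(r)\,dr\le0.\qquad∎$$

The next lemma is the main step. Its proof is a two-point version of the maximum-principle argument behind Caffarelli's (2000) contraction theorem.

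**Lemma A.2.** *If $y\ge|x|$, then $T'(y)\ge T'(x)$.*

*Proof.* **Behaviour at infinity.** For $\tau>0$, the pair $(Y,Y+\tau)$ is a post-processing of a Gaussian pair with parameter $\tau/\mu$. Testing with the event $(-\infty,y+\tau]$ gives $T(y+\tau)-T(y)\le\tau/\mu$. Hence $T'\le1/\mu$.

The law of $Y$ is a mixture of normal laws with variance $\mu^2$ and means within $a$ of $\mu^2$. Therefore $T(y)=y/\mu+O(1)$. Applying $\varphi(z)\ge z\Phi(-z)$ to each component gives
$$T'(y)=\frac{e^{-V(y)}}{\varphi(T(y))}\ge\frac{y-\mu^2-a}{\mu^2}\cdot\frac{\Phi(-T(y))}{\varphi(T(y))}\longrightarrow\frac1\mu\qquad(y\to\infty).$$

**A minimizing pair.** Put $L=\log T'=T^2/2-V+\text{const}$. Then
$$L'=TT'-V',\qquad L''=(T')^2+TT'L'-V''.\tag{9}$$
Suppose that $L(y)-L(x)$ is negative somewhere on the cone $y\ge|x|$. This difference is at least $L(y)+\log\mu$, which tends to $0$ as $y\to\infty$. So it attains a negative minimum at some $(x,y)$ in the cone. There we have $x\ne y$, $y>0$ and $T'(y)<T'(x)$.

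*Interior case: $|x|<y$.* Here $L'(x)=L'(y)=0$ and $L''(y)\ge0\ge L''(x)$. By (9) and Lemma A.1,
$$T'(y)^2\ge V''(y)\ge V''(x)\ge T'(x)^2,$$
which is a contradiction.

*Boundary case: $x=-y$.* Minimality along the boundary gives $L'(y)+L'(-y)=0$ and $L''(y)-L''(-y)\ge0$. Increasing $y$ with $x$ fixed stays in the cone, so $L'(y)\ge0$. The first identity in (9) and Lemma A.1 give $(TT')(y)+(TT')(-y)=-2$. Since $V''$ is even, the second identity gives
$$0\le L''(y)-L''(-y)=T'(y)^2-T'(-y)^2-2L'(y)<0,$$
which is again a contradiction. ∎

*Proof of Theorem 3.2.* It suffices to treat $\mu>0$. Indeed, $\delta_\mu\to\delta_0$ uniformly as $\mu\downarrow0$, and both $\mathcal B_\nu$ and expectation preserve uniform convergence.

**Part 1.** Apply Theorem 3.1 with $\delta=\delta_\mu$, and put $\kappa=\mu^2/2$. The statistic $C$ has the law of $Y-\kappa$ under $\mathbb P$, and of $\kappa-Y$ under $\mathbb Q$. Hence
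$$m(c):=\Phi^{-1}(\theta(c))-\Phi^{-1}(\alpha(c))=-T(\kappa+c)-T(\kappa-c).$$
This function is even. For $c\ge0$ we have $\kappa+c\ge|\kappa-c|$, so Lemma A.2 gives
$$m'(c)=T'(\kappa-c)-T'(\kappa+c)\le0.\tag{10}$$
Thus $m(c)\le m(0)$ for all $c$. By (2) and Theorem 3.1, $\mathcal B_\nu\delta_\mu\le\delta_{m(0)}$.

We have $m(0)=-2\Phi^{-1}(\alpha(0))$, and (1) and (6) give
$$\alpha(0)=\frac{(1-e^{-a})(1-\delta_\mu(a))}{2\sinh a}=\frac{1-\delta_\mu(a)}{e^a+1}.$$
So $m(0)=\Gamma_\nu(\mu)$.

For tightness, take $s=\varepsilon=0$ in (5). Randomized response followed by the Gaussian mechanism has profile value $G_0(1)=1-2\alpha(0)=\delta_{m(0)}(0)$ at $\varepsilon=0$. This rules out every smaller parameter.

**Part 2: a crossing property.** Write $\delta^\star=\mathcal B_\nu\delta_\mu$. We claim that, for every $\tilde\mu>0$, the set $J=\{\varepsilon:\delta^\star(\varepsilon)>\delta_{\tilde\mu}(\varepsilon)\}$ is an interval.

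By (10), $I=\{c:m(c)>\tilde\mu\}$ is an interval. Let $\varepsilon_1<\varepsilon_0<\varepsilon_2$ with $\varepsilon_1,\varepsilon_2\in J$. For $i=1,2$, choose $c_i$ with $G_{c_i}(e^{\varepsilon_i})>\delta_{\tilde\mu}(\varepsilon_i)$. By (2), $c_i\in I$.

Let $\Lambda(\gamma)=\Phi(\Phi^{-1}(\alpha_0)+\tilde\mu)-\gamma\alpha_0$ be the line that attains $\delta_{\tilde\mu}(\varepsilon_0)$ in (2). The affine function $G_{c_i}-\Lambda$ is positive at $e^{\varepsilon_i}$ and has slope $\alpha_0-\alpha(c_i)$.

- If $\alpha(c_1)\le\alpha_0$ or $\alpha(c_2)\ge\alpha_0$, the corresponding function is also positive at $e^{\varepsilon_0}$.
- Otherwise, some $c\in I$ has $\alpha(c)=\alpha_0$, and $G_c-\Lambda$ is a positive constant.

In both cases $\varepsilon_0\in J$, which proves the claim.

**Part 2: the first mechanism.** The case $\mu_0=0$ is part 1, so let $\mu_0>0$. By (3), the worst-case profile is $\mathbb E\,\delta^\star(\varepsilon-\omega)$. It is attained by running the Gaussian mechanism and then choosing the smallest maximizer in (5) at $\varepsilon-\omega$. Its value at $0$ is $\eta=\delta_{\mu^\star}(0)$, so no parameter below $\mu^\star$ is valid.

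Since $\delta^\star\ge\delta_\mu$, we have $\tilde\mu^2:=(\mu^\star)^2-\mu_0^2\ge\mu^2$. The profile $\delta^\star$ is symmetric by part 2 of Theorem 3.1, because the two laws of $C$ are reflections of each other. By (1), the function
$$D(x)=e^{-x/2}\big(\delta^\star(x)-\delta_{\tilde\mu}(x)\big)$$
is even. By the claim, it is positive exactly on some $(-r,r)$ with $r\in[0,\infty]$.

We have $\delta_{\mu^\star}(\varepsilon)=\mathbb E\,\delta_{\tilde\mu}(\varepsilon-\omega)$. Writing out the normal density shows that $\mathbb E\,\delta^\star(\varepsilon-\omega)-\delta_{\mu^\star}(\varepsilon)$ is a positive multiple of
$$F(\varepsilon)=\int D(x)\,e^{-x^2/(2\mu_0^2)}\cosh(\varepsilon x/\mu_0^2)\,dx.$$
Since $F(0)=0$, the radius $r$ is finite. The sign pattern of $D$ then gives $F(\varepsilon)\le\cosh(\varepsilon r/\mu_0^2)F(0)=0$. Hence the pipeline is $\mu^\star$-GDP. ∎

### A.3 The cost of a selection

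*Proof of Proposition 3.3.* Write $h=h_\nu$, $d=\nu^2-4h=4(a^2-h)$ and $K(t)=t^{-1/2}e^{-t/8}$.

**An integral identity.** Differentiating (2) gives $\partial_\mu\delta_\mu(a)=\varphi(\mu/2-a/\mu)>0$. So $\Gamma_\nu$ is continuous and strictly increasing, and
$$1-\delta_\mu(a)=e^{a/2}\int_\mu^\infty\varphi(r/2)\,e^{-a^2/(2r^2)}dr.$$
Substitute $t=r^2$ and use $\cosh(a/2)=e^{h/8}$. The definition of $\Gamma_\nu$ becomes
$$\int_{\Gamma_\nu(\mu)^2}^\infty K(t)\,dt=\int_{\mu^2}^\infty K(t)\,e^{-h/8-a^2/(2t)}\,dt.\tag{11}$$

**Monotonicity.** Split the Gaussian mechanism in the tight example of Theorem 3.2 into two independent ones. This gives $\Gamma_\nu(\sqrt{\mu^2+\mu'^2})^2\le\Gamma_\nu(\mu)^2+\mu'^2$, so the cost is nonincreasing.

Suppose it equals a constant $v$ on an interval. Differentiating (11) gives $K(t+v)=K(t)e^{-h/8-a^2/(2t)}$ on an interval, and hence for all $t>0$ by analyticity. As $t\downarrow0$, only the right side tends to $0$, which is a contradiction.

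**Lower bound.** The quantity $-8\log\int\sqrt{dP\,dQ}$ adds over products and cannot increase under post-processing. It equals $\mu^2$ for the Gaussian pair, and $h$ for $a$-DP randomized response. So any GDP parameter $\mu_{\rm tot}$ of a product of such pairs satisfies
$$\mu_{\rm tot}^2\ge\sum_j\mu_j^2+\sum_ih_{\nu_i}.\tag{12}$$
This includes the lower bound in (7). For the two laws of $U$, the same quantity equals $8\log(\sinh(a)/a)$, which gives the second row of Table 1.

**Bounds on $d$.** Let $z=a/2$. Integrating $\tanh z\ge z-z^3/3$ gives $h\ge a^2-a^4/24$, so $d\le a^4/6=\nu^4/96$. With $r=\tanh z$, we also have
$$\frac{\mathrm d(a^2)}{\mathrm dh}=z\coth z=1+\sum_{n\ge1}\frac{r^{2n}}{2n+1}\ge1+\sum_{n\ge1}\frac{r^{2n}}{3n}=1+\frac h{12}.$$
Integrating gives $d\ge h^2/6$.

**Upper bound.** Let $R(t)=t+h+d/t$. We claim that, for $t>0$,
$$R'(t)\,K(R(t))\le K(t)\,e^{-h/8-a^2/(2t)}.\tag{13}$$
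With $x=h/t$, this says $R'(t)\le(R(t)/t)^{1/2}e^{-x/2}$. Since $d\ge h^2/6$, it suffices to prove
$$1-x^2/6\le(1+x+x^2/6)^{1/2}e^{-x/2}.$$
This is trivial for $x\ge\sqrt6$. For smaller $x$, the two sides agree at $0$, and their logarithmic derivatives satisfy
$$-\frac{x/3}{1-x^2/6}\ \le\ -\frac x3\ \le\ -\frac x3\cdot\frac{1+x/4}{1+x+x^2/6}.$$
This proves (13). Integrating it over $[\mu^2,\infty)$ and using (11) gives $\int_{R(\mu^2)}^\infty K\le\int_{\Gamma_\nu(\mu)^2}^\infty K$. Hence $\Gamma_\nu(\mu)^2\le R(\mu^2)$. ∎

## Appendix B. Proofs of the Accounting Results

*Proof of Corollary 4.1.* Backward induction with (3) and Lemma 2.1 shows that $\delta^{(1)}$ is an upper bound. To attain it at $\varepsilon$, use the dominating pair at each PLD stage. At each BR stage, use the smallest maximizer in (5), evaluated at $\varepsilon$ minus the privacy loss so far. This choice is measurable, and it makes every step an equality. After an infinite loss, the choice is irrelevant.

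For the algorithm, put $n=\lceil\nu/\Delta\rceil+1$. Let $E$ be the upper envelope of the lines through
$$\big(e^{j\Delta},\delta(j\Delta)\big)\quad\text{and}\quad\big(e^{(j+n)\Delta},\delta((j+n)\Delta)\big),\qquad j\in\mathbb Z,$$
viewed as a function of $\varepsilon=\log\gamma$. Let $\hat\delta$ interpolate the grid values of $E$ linearly in $\gamma$, as in Doroshenko et al. (2022).

*Accuracy.* Every interval of length $\nu$ lies in a grid interval of length $n\Delta$. Over the shorter interval, the longer chord is at least as high. So $\mathcal B_\nu\delta\le E\le\mathcal B_{n\Delta}\delta$ by Theorem 3.1.

In terms of $p=p(s)$, the two losses in (5) are $\log(p+(1-p)e^\nu)$ and $\log(pe^{-\nu}+1-p)$. Replacing $\nu$ by $n\Delta<\nu+2\Delta$ at fixed $p$ raises each by at most $2\Delta$. Hence $\mathcal B_{n\Delta}\delta(\varepsilon)\le\mathcal B_\nu\delta(\varepsilon-2\Delta)$.

Since $E$ is convex and nonincreasing in $\gamma$, we also have $E(\varepsilon)\le\hat\delta(\varepsilon)\le E(\varepsilon-\Delta)$. The stated bounds follow. By the characterization in Section 2.2, $\hat\delta$ is a profile, and its PLD is read off from its changes of slope.

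*Running time.* The profile $\delta$ is affine in $\gamma$ on either side of the $N$ grid points. So there are $O(N+n)$ distinct lines, and $E=\delta$ at distance at least $n\Delta$ from those points. The lines are already sorted by slope, so one pass with a stack computes their envelope. ∎

*Proof of Corollary 4.2.* We follow the induction for residue filters of Regehr et al. (2026). Condition on the analyst's own randomness, and suppose every interaction of at most $k$ steps from any state $\bar\mu$ is $\bar\mu$-GDP. After the first query of a $(k+1)$-step interaction, the continuation is GDP at the updated budget for every first output. Theorem 3.2, or GDP composition, then shows that the whole interaction is $\bar\mu$-GDP. Unbounded interactions follow by approximating any event, under both laws, by events that depend on finitely many outputs.

Now suppose a GDP budget rule moves from $\bar\mu$ to $\bar\mu'$ on a $\nu$-BR query. It must accept randomized response followed by the $\bar\mu'$-GDP Gaussian mechanism. Theorem 3.2 therefore forces $\Gamma_\nu(\bar\mu')\le\bar\mu$. Likewise, a $\mu$-GDP query forces $\bar\mu'^2+\mu^2\le\bar\mu^2$. Our updates are increasing and meet these constraints with equality. By induction, our filter accepts the same queries and always retains at least as much budget. ∎

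*Proof of Corollary 4.3.* **Parts 1 and 2.** Let $B$ be the unspent part of $2\rho$. By the preceding induction, the composition is $\sqrt{\Theta(2\rho)}$-GDP for any $\Theta\ge0$ that satisfies, for all admissible queries,
$$\Theta(B-\mu_j^2)+\mu_j^2\le\Theta(B),\qquad\Gamma_\nu\big(\sqrt{\Theta(B-a^2)}\big)^2\le\Theta(B).$$
Put $\psi(t)=(1/t-1/4)_+$, which is convex and nonincreasing. By (7),
$$\Gamma_\nu(\sqrt t)^2\le t+a^2+\tfrac16a^4\psi(t).$$
So $\Theta(B)=B+4$ satisfies both conditions, which proves part 1.

For part 2, take
$$\Theta(B)=B+4b+b\int_0^B\psi(b+u)\,du.$$
The first condition is immediate. Since $a^2\le6b$, the value $t=\Theta(B-a^2)$ is at least $b+B-a^2/2$. Monotonicity and Jensen's inequality give
$$\tfrac16a^4\psi(t)\le b\,a^2\,\psi(b+B-a^2/2)\le b\int_{B-a^2}^B\psi(b+u)\,du,$$
which is the second condition. Finally, $\int_0^B\psi(b+u)\,du\le\log(1+\min\{B,4\}/b)$.

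**Part 3.** Consider a pair with parameters $(\nu_t,\mu_t)$, and put $B_t=\mu_t^2+\nu_t^2/4$. By (7),
$$\Gamma_{\nu_t}(\mu_t)^2\le B_t+\frac{(\nu_t^2/4)^2}{6\mu_t^2}\le B_t\left(1+\frac{(1-w)^2}{6w}\right).$$
By Theorem 3.2, we may treat each pair as one GDP query with this squared parameter. Corollary 4.2 then gives the claim. ∎
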